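\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\Kx}{K_{\max}}
\newcommand{\Kn}{K_{\min}}

\title[Sharp plateaux for two-choice regulation]{Sharp performance plateaux for two-choice regulation in heterogeneous closed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the bike-sharing network of Fricker and Servel: $N$ one-server queues, grouped in clusters with capacities $K_j$, and one infinite-server queue. A fraction $\beta_j>0$ of the customers sent to cluster $j$ join the shorter of two queues. For any fixed number of clusters with distinct utilizations, the mean-field proportion of empty or full queues is a staircase function of the fleet size, with one plateau per cluster. On its plateau, the proportion in cluster $j$ is found up to constant factors, and up to a factor $1+o(1)$ far from the ends. Its minimum is asymptotic to $(\log 2)K_j2^{-K_j}$ if $\beta_j=1$, and is of order $e^{-\kappa_jK_j}$, with $\kappa_j$ explicit, if $\beta_j<1$. When $\beta_j<1$, the estimates on the plateau hold for the stationary finite network, with vanishing relative error, as soon as $N/\max_iK_i\to\infty$. This can fail if $\beta_j=1$ or if two utilizations coincide.
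\end{abstract}

\maketitle

\section{Introduction}

{\bf Product-form networks.} In a bike-sharing system, a fixed fleet circulates among stations with finitely many docks. A station is called \emph{problematic} when it is empty or full. If users ignore the state of the stations, the system can be modeled by a closed network with a product-form invariant measure \cite{FT}. Its performance is poor: in the large homogeneous system with capacity $K$, a proportion at least $2/(K+1)$ of the stations is problematic \cite{FG}.

{\bf Mean-field techniques.} No product form is available once users return their bikes to the less loaded of two stations. The usual approach is to let the number $N$ of stations tend to infinity and to study the equilibrium of the limiting differential equation. For a homogeneous system where everybody chooses, Fricker and Gast \cite[Theorem 2]{FG} proved that the proportion of problematic stations is at most $4\sqrt K\,2^{-K/2}$ on an interval of fleet sizes of length $K/2-\log_2K-3$. Fricker and Servel \cite[Propositions 6 and 7]{FS} extended this to two clusters of stations. They found two plateaux of the performance curve, with similar lengths and errors.

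{\bf Motivation.} Three problems are left open in \cite{FS}: to obtain tight bounds, to handle more than two clusters, and to describe the performance when only some users follow the incentive. There is also a fourth one. The predicted proportions are exponentially small in $K$, whereas the usual mean-field error bounds are additive and polynomial in $1/N$. They do not say whether a finite network performs as predicted.

{\bf A model.} We keep the model of \cite{FS}. Stations are one-server queues with finite capacity, and bikes in use form an infinite-server queue. There are $J$ clusters. Cluster $j$ contains a proportion $\alpha_j$ of the stations, each with capacity $K_j$, and a fraction $\beta_j\in(0,1]$ of the users going there compare two stations. The number of bikes per station is $s$.

{\bf The results.} Suppose that the clusters have distinct utilizations. Theorem~\ref{th:main} shows that, as $s$ grows, they fill up one after the other. Cluster $j$ fills while $s=s_j+\alpha_j\xi$ with $0\le\xi\le K_j$, for a computable $s_j$. Away from the ends of this interval, and for large capacities, the global performance stays close to an explicit height $H_j$. If $\beta_j<1$, the mean-field proportion $P_j$ of problematic stations in cluster $j$ is of exact order
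\[
(1+\beta_j)^{-\xi}+(1-\beta_j)^{K_j-\xi}
\]
on the whole interval. For every $\beta_j\in(0,1]$ we obtain an asymptotic equivalent of $P_j$ as $\xi$ and $K_j-\xi$ tend to infinity. In the setting of \cite{FG,FS}, the plateaux are thus twice as long as the intervals found there. The minimum of $P_j$ is asymptotic to $(\log2)K_j2^{-K_j}$, the square of the earlier bound up to a constant.

Theorem~\ref{th:finite} concerns the stationary finite network, again with distinct utilizations and for a range of $s$ covering all the plateaux. If $N/\max_iK_i\to\infty$ and $\beta_j<1$, the \emph{relative} error of the mean-field value $P_j$ tends to zero, although $P_j$ may be far smaller than any power of $1/N$. For $\beta_j=1$ the same holds when $\xi\le(1-\varepsilon)K_j$, and it can fail closer to $K_j$. If two utilizations coincide, exponentially small proportions in these two clusters require an exponentially large $N$ (Proposition~\ref{pr:ties}).

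{\bf Related works.} The closest works are \cite{FG,FS}. Partial compliance is studied numerically in \cite{FG}. The convergence of the invariant measures under two choices is left aside in \cite{FG} and stated without proof in \cite{FS}; a short proof is given below. Heterogeneous models without choice are treated in \cite{FGM,Mo}, and other choice rules in \cite{TP}. Steady-state errors of order $1/N$ for heterogeneous systems with a fixed local state space are obtained in \cite{Y}.

The two-choice equilibrium of the open system with infinite capacity is due to \cite{VDK,Mi}. Its behavior near load one, where the profile moves away from the origin and the mean grows logarithmically, is studied in \cite{EG,HV,Ka}. The fronts of Section~\ref{sec:hom} are the two-sided form of this profile. Our proofs also borrow three known ideas: exponential potentials for the $(1+\beta)$-choice process \cite{PTW}, the $\ell^1$ contraction of conservative monotone maps \cite{CT}, and couplings of the supermarket model, combined with confinement to a set of good states \cite{LM,BL}.

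{\bf Outline of the paper.} Section~\ref{sec:model} defines the model and Section~\ref{sec:conv} gives the convergence results. The plateaux are analyzed in Section~\ref{sec:perf} and used for sizing in Section~\ref{sec:dim}. Section~\ref{sec:concl} lists what remains open. The two longer probabilistic proofs are in the Appendix.

\section{Model Description}\label{sec:model}

There are $M=sN$ customers, an infinite-server queue numbered $0$, and $N$ one-server queues, simply called queues. Cluster $i\in\{1,\dots,J\}$ has $N_i=\alpha_iN$ queues, each with capacity $K_i\ge1$ and exponential service rate $\lambda_i$. A served customer moves to queue $0$. Each customer in queue $0$ attempts to leave at rate $\mu$, and selects cluster $i$ with probability $\gamma_i>0$. With probability $1-\beta_i$ she picks one queue of this cluster uniformly. With probability $\beta_i\in(0,1]$ she samples two, uniformly with replacement, and picks the shorter, with ties broken at random. If the picked queue is full, she stays in queue $0$. Put
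\[
R_i=\frac{\mu\gamma_i}{\alpha_i\lambda_i},\qquad f_i(u)=(1-\beta_i)u+\beta_iu^2 .
\]
The number $R_i$ is the \emph{utilization} of cluster $i$.

Let $U_{i,k}$ be the proportion of queues of cluster $i$ with at least $k$ customers, so that $U_{i,0}=1$ and $U_{i,K_i+1}=0$. Let $Nz$ be the number of customers in queue $0$. The state is the row vector $x$, indexed by the set of \emph{sites} $\cS=\{0\}\cup\{(i,k):1\le k\le K_i\}$, with $x_0=z$ and $x_{i,k}=\alpha_iU_{i,k}$. Its coordinates sum to $s$. The state process $(X(t))$ has transitions
\begin{equation}\label{rates}
\begin{cases}
x\to x+(e_0-e_{i,k})/N&\text{at rate } N\alpha_i\lambda_i\,(U_{i,k}-U_{i,k+1}),\\
x\to x-(e_0-e_{i,k})/N&\text{at rate } N\alpha_i\lambda_i\,R_iz\,(f_i(U_{i,k-1})-f_i(U_{i,k})).
\end{cases}
\end{equation}
A given queue of cluster $i$ with $k<K_i$ customers receives a new one at rate
\begin{equation}\label{tagged}
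\lambda_iR_iz\,B_{i,k},\qquad B_{i,k}=1-\beta_i+\beta_i(U_{i,k}+U_{i,k+1}).
\end{equation}
We write $\cL$ for the generator of the process of all queue lengths. The state where everybody is in queue $0$ is accessible from any state. Hence the invariant measure is unique, and under it the queues of a cluster are exchangeable.

The parameters $J,\mu,\alpha_i,\lambda_i,\gamma_i,\beta_i$ are fixed throughout. Positive constants $c,C$, which may change from line to line, depend on them but not on $N$, $s$ or the capacities. The same holds for the constants in $O(\cdot)$ and in $\asymp$, which means equality up to constant factors. The norm $\|\cdot\|$ is the $\ell^1$ norm, and $\Kn,\Kx$ are the smallest and largest capacities.

\section{Convergence Results}\label{sec:conv}

\subsection{A unique equilibrium point}
Let $F(x)$ be the drift of \eqref{rates}. The equation $F(x)=0$ says that in each cluster, with the index $i$ dropped and with \emph{load} $a=Rz$,
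\begin{equation}\label{fp}
u_k-u_{k+1}=a\,(f(u_{k-1})-f(u_k))\quad(1\le k\le K),\qquad u_0=1,\quad u_{K+1}=0.
\end{equation}
We write $w_k=1-u_k$, $p_k=u_k-u_{k+1}$ and $m=\sum_{k=1}^Ku_k$. Summation shows that \eqref{fp} is equivalent to
\begin{equation}\label{rec}
u_{k+1}=a\,(f(u_k)-f(u_K))\qquad(0\le k\le K).
\end{equation}
In particular,
\begin{equation}\label{flux}
w_{k+1}=p_0+a(1-f(u_k)),\qquad p_0=1-a+af(p_K),\qquad 1-a\le p_0,\qquad 1-1/a\le p_K.
\end{equation}
The next lemma goes back to \cite{FG,FS}.

\begin{lemma}\label{le:exist}
For $a>0$, equation \eqref{fp} has a unique nonnegative solution. It is strictly decreasing in $k$, and each $u_k$ is a $C^1$ nondecreasing function of $a$.
\end{lemma}

\begin{proof}
Given $u_K>0$, equation \eqref{rec} determines $u_{K-1}<\dots<u_0$, all larger than $u_K$. The value $u_0$ has a positive derivative in $u_K$, tends to $0$ with $u_K$, and exceeds $1$ when $u_K=1$. This gives existence, uniqueness and smoothness. With a dot for the derivative in $a$,
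\[
(1+af'(u_k))\dot u_k=\dot u_{k+1}+af'(u_{k-1})\dot u_{k-1}+p_k/a,\qquad \dot u_0=\dot u_{K+1}=0.
\]
So $\dot u$ is the occupation measure of a birth and death chain killed outside $\{1,\dots,K\}$, with birth rates $af'(u_k)$, death rates $1$ and initial measure $(p_k/a)$. Hence $\dot u\ge0$.
\end{proof}

It follows that for each $s>0$ there is a unique equilibrium $\bar x$. Its coordinate $\bar z=\bar x_0$ solves
\begin{equation}\label{mass}
s=\bar z+\sum_i\alpha_im_i(R_i\bar z),
\end{equation}
where $m_i(a)$ is the mean $m$ for the parameters $(\beta_i,K_i)$ and load $a$. We put $a_i=R_i\bar z$, and denote by $u_{i,k},p_{i,k},m_i$ the equilibrium quantities of cluster $i$.

\subsection{Convergence of the invariant measures}
For a state $x$, let $G(x)$ be the generator of the Markov chain on $\cS$ with jumps
\begin{align*}
(i,k)&\to(i,k-1)&&\text{at rate }\lambda_i,\\
(i,k)&\to(i,k+1)&&\text{at rate }\lambda_ia_if_i'\big((U_{i,k}+u_{i,k})/2\big),\\
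0&\to(i,k)&&\text{at rate }\mu\gamma_i(f_i(U_{i,k-1})-f_i(U_{i,k})),
\end{align*}
where $(i,0)$ and $(i,K_i+1)$ both stand for $0$. Since $f_i$ is quadratic, subtracting $F(\bar x)=0$ from $F(x)$ gives
\begin{equation}\label{lin}
F(x)=(x-\bar x)\,G(x).
\end{equation}

\begin{proposition}\label{pr:conv}
Fix $s$ and the capacities. Every solution of $dx/dt=F(x)$ in the state space converges exponentially fast to $\bar x$. As $N\to\infty$, the invariant measure of $X$ converges to the Dirac mass at $\bar x$.
\end{proposition}

\begin{proof}
The chain with generators $G(x(t))$ has bounded rates and constant downward rates. So from any site it is at $0$ one time unit later with probability at least some $\varepsilon>0$. By \eqref{lin}, its transition matrices transport the zero-sum vector $x(t)-\bar x$. Thus $\|x(t+1)-\bar x\|\le(1-\varepsilon)\|x(t)-\bar x\|$. By Kurtz's theorem \cite{Ku}, $X$ converges to the flow on bounded time intervals. Every limit point of the invariant measures is therefore invariant under the flow, and hence is the Dirac mass at $\bar x$.
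\end{proof}

\subsection{Large capacities}
To let the capacities grow with $N$, we use the assumptions
\begin{gather}
R_1>R_2>\dots>R_J,\tag{D}\label{D}\\
1/R_1\le s\le 1/R_J+\textstyle\sum_i\alpha_iK_i.\tag{S}\label{S}
\end{gather}
Put $y=\Kx+\log N$ and $\eta=\sqrt{y/N}$. Note that $\eta\to0$ if and only if $N/\Kx\to\infty$.

\begin{proposition}\label{pr:conc}
Assume \eqref{D} and \eqref{S}. For every $b\ge1$ there is $C_b$ such that, if $N\ge C_b\Kx$, then in the stationary regime
\[
\Prob\big(\|X-\bar x\|>C_b\,\eta\log(1/\eta)\big)\le e^{-by}.
\]
\end{proposition}

The proof is in the Appendix.

\section{Performance Analysis}\label{sec:perf}

\begin{definition}
The proportion of problematic queues in cluster $i$ is $P_i=p_{i,0}+p_{i,K_i}$ in the mean-field limit, and $P_i^N=\E(1-U_{i,1}+U_{i,K_i})$ in the stationary finite network. The global proportion in the limit is $P=\sum_i\alpha_iP_i$.
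\end{definition}

\subsection{Preliminary results on one cluster}\label{sec:hom}
In this subsection $u$ solves \eqref{fp} and $P=p_0+p_K$. Define
\[
\pi(a)=1-a\quad(a\le1),\qquad \pi(a)=f^{-1}(1-1/a)\quad(a\ge1).
\]
By \eqref{flux}, $P\ge\pi(a)$ for all $a$ and $K$. We start with loads away from $1$.

\begin{lemma}\label{le:off}
If $a<1$ then $m\le a/(1-a)$, and if $a>1$ then $K-m\le1/(a-1)$. If $|a-1|\ge\varepsilon>0$, then
\[
P-\pi(a)\le C_\varepsilon(1+\varepsilon)^{-K}\qquad\text{and}\qquad m'(a)\le C_\varepsilon.
\]
\end{lemma}

\begin{proof}
By \eqref{rec} and \eqref{flux}, $u_{k+1}\le au_k$ and $w_{k+1}\ge aw_k$. Hence $u_k\le a^k$ and $w_k\le a^{k-K-1}$, which gives the bounds on $m$. The bound on $P$ follows from $p_0=1-a+af(p_K)$, using $p_K\le a^K$ if $a<1$ and $p_0\le a^{-K}$ if $a>1$.

For the derivative, note that $u\le f'(u)\le1+u$ on $[0,1]$. If $a\le1-\varepsilon$, then \eqref{rec} gives $\dot u_{k+1}\le a^k+a(1+u_k)\dot u_k$. As $\prod_{k\ge1}(1+u_k)\le e^{m}\le C_\varepsilon$, we get $\dot u_k\le C_\varepsilon ka^{k-1}$. If $a\ge1+\varepsilon$, then \eqref{flux} gives $au_k\dot u_k\le\dot u_{k+1}+2w_k$. As $u_k\ge1-1/a$ and $\sum_{k\le K}w_k\le1/\varepsilon$, we have $\prod_{k\le K}u_k\ge c_\varepsilon$, so $\dot u_k\le C_\varepsilon(K+1-k)a^{k-K-2}$. In both cases the sum over $k$ is bounded.
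\end{proof}

Near $a=1$, the useful parameter is the mean $m$ rather than the load. Put $\theta=1+\beta$. Put $q=1-\beta$ if $\beta<1$. If $\beta=1$, let $q$ be any fixed number in $(0,1)$, on which constants may depend. Define
\[
d(k)=(m-k)^+\log\theta+(k-m)^+\log(1/q).
\]

\begin{lemma}\label{le:tail}
For all $a>0$ and $0\le k\le K$, we have $w_{k+1}\le\theta^{k-m}$ and $u_k\le Cq^{k-m}$. In particular $p_k\le Ce^{-d(k)}$.
\end{lemma}

\begin{proof}
By \eqref{rec},
\[
u_{k+1}=u_1\frac{f(u_k)-f(u_K)}{1-f(u_K)}\le f(u_k).
\]
Hence $w_{k+1}\ge w_k(1+\beta u_k)\ge w_k\theta^{u_k}$, by concavity. Iterating up to $w_{K+1}=1$ and using $\sum_{l>k}u_l\ge m-k$ gives the first bound.

Next, $u_{k+1}\le u_k(1-\beta w_k)$, so that $\sum_ku_kw_k\le1/\beta$. On $[0,1]$ we have $1-\beta w\le1-(1-q)w\le q^we^{Cw(1-w)}$. Therefore $u_k\le Cq^{\sum_{l<k}w_l}\le Cq^{k-1-m}$.
\end{proof}

{\bf Remark.} For $\beta=1$ the constants can be made explicit. With $\zeta=\log(1/p_K)$, the inequality $u_{k+1}\le u_k^2$ gives $K-m\le\sum_{l\ge0}\min(1,\zeta2^{-l})\le\max(1,2+\log_2\zeta)$. So $P\le2^{-m}+\exp(-2^{K-m-2})$ whenever $m<K-1$.

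\smallskip
We now describe the limiting profile. The map $f$ is an increasing bijection of $(0,1)$ with $f(v)<v$. An orbit $(v_k)_{k\in\mathbb Z}$, $v_{k+1}=f(v_k)$, decreases from $1$ to $0$, at least geometrically at both ends. It is the tail of a law on $\mathbb Z$ with mean $\sum_{k\ge1}v_k-\sum_{k\le0}(1-v_k)$. This mean is continuous and strictly increasing in $v_0$, and a shift of the orbit changes it by $1$. So it takes each real value exactly once.

\begin{definition}
The \emph{front} $\nu_\xi$ is the law $\nu_\xi(k)=v_k-v_{k+1}$ given by the orbit with mean $\xi$. We set $Q(\xi,K)=\nu_\xi(0)+\nu_\xi(K)$.
\end{definition}

The front is continuous in $\xi$, and $\nu_{\xi+1}(k+1)=\nu_\xi(k)$. Moreover,
\begin{equation}\label{ratio}
\frac{\nu_\xi(k+1)}{\nu_\xi(k)}=1-\beta+\beta(v_k+v_{k+1}),\qquad
\frac{p_{k+1}}{p_k}=a\big(1-\beta+\beta(u_k+u_{k+1})\big)\quad(0\le k<K).
\end{equation}
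The first ratio converges geometrically to $\theta$ as $k-\xi\to-\infty$ and to $1-\beta$ as $k-\xi\to+\infty$. Thus, for $0\le\xi\le K$,
\begin{equation}\label{Qsize}
\nu_\xi(0)\asymp(1+\beta)^{-\xi},\qquad\text{and}\qquad \nu_\xi(K)\asymp(1-\beta)^{K-\xi}\ \text{ if }\beta<1.
\end{equation}
If $\beta=1$, then $v_k=\exp(-\omega2^k)$ for some $\omega>0$. The mean $\xi$ is a $C^1$ function of $\log\omega$ with negative derivative, and it drops by $1$ when $\omega$ doubles. Hence $\log\omega$ is a Lipschitz function of $\xi$, and
\begin{equation}\label{Qone}
\omega\asymp2^{-\xi},\qquad Q(\xi,K)\sim\omega+\exp(-\omega2^K)\quad\text{as }\min(\xi,K-\xi)\to\infty.
\end{equation}

\begin{lemma}\label{le:sharp}
Along any sequence of pairs $(a,K)$, we have $P\to0$ if and only if $\min(m,K-m)\to\infty$. In that case $a-1=O(P)$, and $P\sim Q(\xi,K)$ whenever $\xi=m+O(P)$.
\end{lemma}

\begin{proof}
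If $\min(m,K-m)\to\infty$, then $P\to0$ by Lemma~\ref{le:tail}. Suppose that $P\to0$. Then $a-1=O(P)$ by \eqref{flux}. The inequalities $w_{k+1}\le p_0+2aw_k$ and $u_k^2\le p_K+u_{k+1}/a$ show that $w_k\to0$ and $u_{K-k}\to0$ for each fixed $k$. Hence $\min(m,K-m)\to\infty$.

Let $n=\lfloor m\rfloor$ and let $v$ be the orbit of $\nu_\xi$. Take a subsequence along which $m-n$ and all the $u_{n+k}$ converge. By \eqref{rec} and Lemma~\ref{le:tail}, the limit is an orbit of $f$ in $(0,1)$ with mean $\lim(m-n)$. Therefore $u_{n+k}-v_{n+k}\to0$ for each fixed $k$, along the whole sequence. Multiply the ratios \eqref{ratio} starting from $n$. The geometric tails of $u$ and $v$ allow dominated convergence, and give
\[
p_0\sim a^{-n}\nu_\xi(0),\qquad\text{and}\qquad p_K\sim a^{K-n}\nu_\xi(K)\ \text{ if }\beta<1.
\]
If $\theta^{-m}\ge P^2$, then $n=O(\log(1/P))$ and $a^n\to1$. Otherwise $p_0$ and $\nu_\xi(0)$ are both $O(P^2)$. In either case $p_0-\nu_\xi(0)=o(P)$. For $\beta<1$, the same argument gives $p_K-\nu_\xi(K)=o(P)$.

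It remains to treat $p_K$ for $\beta=1$. For $k<K$, equation \eqref{rec} reads $u_{k+1}=au_k^2(1-u_K^2/u_k^2)$, and $u_K^2/u_k^2\le u_K^2/u_{K-1}^2\le au_K$. So $\log u_k=\frac12\log u_{k+1}+O(P)$. It follows that $u_k=v'_k+O(P)$ uniformly in $k$, where $v'_k=u_K^{2^{k-K}}$ and $u$ is extended by $1$ and $0$. The sequence $v'$ is the orbit of a front $\nu_{\xi'}$, and $\xi'=m+O(1)$ because $u_n$ stays away from $0$ and $1$. Both profiles have geometric tails around $m$, so
\[
|\xi'-m|\le C\sum_k\min(P,e^{-c|k-m|})=O(P\log(1/P)).
\]
As $\log\omega$ is Lipschitz in $\xi$, we obtain $\log v_K=(1+O(P\log(1/P)))\log u_K$. If $u_K\ge P^2$ then $v_K\sim u_K$, and otherwise both are $o(P)$. Since $\nu_\xi(K)=v_K(1-v_K)$, this ends the proof.
\end{proof}

\subsection{The plateaux}
Let $\pi_i,Q_i$ be the functions $\pi,Q$ with parameter $\beta_i$. Under \eqref{D}, define
\begin{equation}\label{sH}
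s_j=\frac1{R_j}+\sum_{i\ne j}\alpha_i\,m_i(R_i/R_j),\qquad
H_j=\sum_{i<j}\alpha_if_i^{-1}\Big(1-\frac{R_j}{R_i}\Big)+\sum_{i>j}\alpha_i\Big(1-\frac{R_i}{R_j}\Big).
\end{equation}
By Lemma~\ref{le:off}, $s_j=\sum_{i<j}\alpha_iK_i+O(1)$. So the intervals $[s_j,s_j+\alpha_jK_j]$ cover $[0,\sum_i\alpha_iK_i]$ up to gaps and overlaps of bounded length. Each of them satisfies \eqref{S}.

\begin{theorem}\label{th:main}
Assume \eqref{D}. Fix $j$ and write $s=s_j+\alpha_j\xi$.
\begin{enumerate}
\item[(i)] Along any sequence of fleet sizes and capacities, $P_j\to0$ if and only if $\min(\xi,K_j-\xi)\to\infty$. In that case $P_j\sim Q_j(\xi,K_j)$.
\item[(ii)] For all capacities and all $\xi\in[0,K_j]$,
\[
P_j\asymp Q_j(\xi,K_j)\qquad\text{and}\qquad |P-H_j|\le C\big(Q_j(\xi,K_j)+e^{-c\Kn}\big).
\]
\end{enumerate}
\end{theorem}

For $J=2$ and $\beta_1=\beta_2=1$, the heights are $\alpha_2(1-R_2/R_1)$ and $\alpha_1\sqrt{1-R_2/R_1}$. These are the values found in \cite{FS}, where the clusters are numbered in the opposite order.

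\begin{proof}
Put $g(z)=z+\sum_{i\ne j}\alpha_im_i(R_iz)$. By \eqref{mass},
\[
\alpha_j(\xi-m_j)=g(\bar z)-g(1/R_j).
\]
Thus $\xi-m_j$ has the sign of $a_j-1$. If $|a_j-1|\le c$, the other loads stay away from $1$ by \eqref{D}, and Lemma~\ref{le:off} gives $|\xi-m_j|\le C|a_j-1|$.

Suppose that $P_j\to0$. By Lemma~\ref{le:sharp}, $\xi=m_j+O(P_j)$, so $\min(\xi,K_j-\xi)\to\infty$ and $P_j\sim Q_j(\xi,K_j)$. Conversely, suppose that $\min(\xi,K_j-\xi)\to\infty$. We use \eqref{flux} and Lemma~\ref{le:tail}. If $a_j\le1$, then $m_j\ge\xi$ and $1-a_j\le\theta_j^{-\xi}$. If $a_j\ge1$, then $m_j\le\xi$ and $1-1/a_j\le Cq_j^{K_j-\xi}$. Hence $a_j\to1$, then $\xi-m_j\to0$, and $P_j\to0$ by Lemma~\ref{le:sharp}. This proves (i).

By (i), $P_j/Q_j\in[1/2,2]$ when $\min(\xi,K_j-\xi)$ exceeds some constant $D$. When $0\le\min(\xi,K_j-\xi)\le D$, the quantity $P_j$ is bounded below by (i), and $Q_j$ is bounded below by continuity of the front. So $P_j\asymp Q_j$. Finally, if $|a_j-1|\le c$, Lemma~\ref{le:off} gives, for $i\neq j$,
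\[
P_i=\pi_i(R_i/R_j)+O(|a_j-1|+e^{-cK_i}),
\]
and $|a_j-1|\le CP_j$ by \eqref{flux}. If $|a_j-1|>c$, then $P_j$ is bounded below by \eqref{flux}, and the last bound in (ii) is trivial.
\end{proof}

\subsection{The finite network}

\begin{theorem}\label{th:finite}
Assume \eqref{D} and \eqref{S}. Fix $j$ and write $s=s_j+\alpha_j\xi$.
\begin{enumerate}
\item[(i)] If $N\ge C\Kx$, then $|P_j^N-P_j|\le C\eta\log(1/\eta)$.
\item[(ii)] Suppose that $\beta_j<1$, or that $\beta_j=1$ and $\xi\le(1-\varepsilon)K_j$ for a fixed $\varepsilon>0$. Then
\[
P_j^N/P_j\longrightarrow1\qquad\text{as }N/\Kx\to\infty,
\]
uniformly in $s$ and in the capacities.
\end{enumerate}
\end{theorem}

Part (i) is immediate from Proposition~\ref{pr:conc}. Part (ii) is proved in the Appendix. Under its hypotheses, the estimates of $P_j$ in Theorem~\ref{th:main} hold for $P_j^N$.

\subsection{Equal utilizations}
Without \eqref{D}, the plateaux of clusters with the same utilization merge in the limit, but the finite network behaves differently. Let $I$ be the set of all clusters with a given utilization $R$. Put
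\[
s_I=\frac1R+\sum_{i\notin I}\alpha_im_i(R_i/R),\qquad H_I=\sum_{i\notin I}\alpha_i\pi_i(R_i/R),\qquad K_I=\sum_{i\in I}\alpha_iK_i.
\]

\begin{proposition}\label{pr:ties}
If $s=s_I+\xi$ with $0\le\xi\le K_I$, then
\[
|P-H_I|+\sum_{i\in I}P_i\le C\big(e^{-c\xi}+e^{-c(K_I-\xi)}+e^{-c\Kn}\big).
\]
On the other hand, if $i\ne j$ belong to $I$, then for all $N$ and $s$,
\[
P_i^N+P_j^N\ge\frac{c}{N\Kx(1+s)}.
\]
\end{proposition}

\begin{proof}
Let $a=R\bar z$. By \eqref{mass}, $\xi-\sum_{i\in I}\alpha_im_i$ has the sign of $a-1$. If $a\le1$, some $i\in I$ has $m_i\ge\xi$, so $1-a\le e^{-c\xi}$. If $a\ge1$, some $i\in I$ has $K_i-m_i\ge K_I-\xi$, so $1-1/a\le Ce^{-c(K_I-\xi)}$. We may therefore assume that $a$ is close to $1$. By Lemma~\ref{le:tail}, $\min(p_{i,0},p_{i,K_i})\le Ce^{-cK_i}$. Together with \eqref{flux} and $f_i(u)\ge u^2$, this gives $P_i\le C(|a-1|+e^{-cK_i})^{1/2}$ for $i\in I$. The other clusters are handled by Lemma~\ref{le:off}, as before.

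For the second claim, let $T_i$ be the number of customers in cluster $i$, and let $V_i=1-U_{i,1}+U_{i,K_i}$. Then
\[
\cL T_i/\gamma_i=\mu N\big(z(1-f_i(U_{i,K_i}))-U_{i,1}/R\big).
\]
So $T=T_i/\gamma_i-T_j/\gamma_j$ satisfies $|T|\le CN\Kx$ and $|\cL T|\le CN(1+s)(V_i+V_j)$. The services in cluster $i$ give $\cL(T^2)-2T\cL T\ge cN(1-V_i)$. Since $\E\cL(T^2)=0$, we get $c(1-P_i^N)\le CN\Kx(1+s)(P_i^N+P_j^N)$.
\end{proof}

\section{Dimensioning the System}\label{sec:dim}

The operator may choose $s$ for the whole network or for one cluster. The two problems coincide when $J=1$.

\begin{corollary}\label{co:dim}
Assume \eqref{D}.
\begin{enumerate}
\item[(i)] For all capacities, $\min_jH_j\le\inf_sP\le\min_jH_j+Ce^{-c\Kn}$.
\item[(ii)] If $\beta_j<1$, then $\min_sP_j\asymp e^{-\kappa_jK_j}$ as $K_j\to\infty$, where
\[
\frac1{\kappa_j}=\frac1{\log(1+\beta_j)}+\frac1{\log(1/(1-\beta_j))}.
\]
The minimum is attained at $\xi=\kappa_jK_j/\log(1+\beta_j)+O(1)$. If also $N/\Kx\to\infty$, the minimum of $P_j^N$ over the range \eqref{S} has the same order.
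\item[(iii)] If $\beta_j=1$, then $\min_sP_j\sim(\log2)K_j2^{-K_j}$ as $K_j\to\infty$. The minimum is attained at $\xi=K_j-\log_2K_j+O(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $P\ge\sum_i\alpha_i\pi_i(R_i\bar z)$. As a function of $\bar z$, the right-hand side decreases before $1/R_1$, increases after $1/R_J$, and is concave between consecutive points $1/R_j$. Its value at $1/R_j$ is $H_j$. This gives the lower bound in (i). The upper bound is Theorem~\ref{th:main} with $\xi=K_j/2$.

By Theorem~\ref{th:main}(i), the minimizers of $P_j$ satisfy $\min(\xi,K_j-\xi)\to\infty$, and $P_j\sim Q_j$ there. Part (ii) follows from \eqref{Qsize} and Theorem~\ref{th:finite}. For (iii), use \eqref{Qone}. The minimum of $\omega+\exp(-\omega2^K)$ is $(1+K\log2)2^{-K}$, and any $\omega$ achieving it up to a factor $1+o(1)$ satisfies $\omega\sim(\log2)K2^{-K}$.
\end{proof}

{\bf Remark.} The optimum in (iii) does not transfer to networks of polynomial size. So Theorem~\ref{th:finite}(ii) needs a restriction when $\beta_j=1$. Take $J=1$, $\beta=1$, $N=K^2$ and $\xi=K-\log_2K+O(1)$, and let $Y$ be the stationary length of a given queue. By \eqref{tagged},
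\[
\Prob(Y=k+1)=\E(RzB_k;\,Y=k)\ge\frac{\Prob(Y=k,\ Rz\ge1/2)}{2N}.
\]
Proposition~\ref{pr:conc} gives $\Prob(Rz<1/2)\le e^{-K}$ and $\Prob(Y=\lfloor m\rfloor)\ge c$. Iterating, $\Prob(Y=K)\ge\exp(-C\log^2K)$, which is much larger than $K2^{-K}$.

\section{Conclusion}\label{sec:concl}

For distinct utilizations, the mean-field plateaux are now described for any number of clusters and any positive fractions of users who choose. Under the hypotheses of Theorem~\ref{th:finite}, the description is valid for the finite network as soon as the number of stations is large compared with their capacity. Equal utilizations remove the positive heights in the limit. In a finite network, however, bikes then drift randomly between clusters, and the gain is limited by Proposition~\ref{pr:ties}.

Most constants above are not explicit, and they are not claimed to be uniform as $\beta_j$ approaches $0$ or $1$, or as two utilizations merge. We have not shown that the condition $N/\Kx\to\infty$ is necessary. The optimum of the finite network when $\beta_j=1$ also remains to be found.

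\section{Appendix}

Throughout, \eqref{D} and \eqref{S} hold. By \eqref{mass} and the bounds on $m$ in Lemma~\ref{le:off}, we then have $c\le\bar z\le C$, so $c\le a_i\le C$. Write $\delta=x-\bar x$ and $\bar G=G(\bar x)$. The rates of $\bar G$ are bounded, and \eqref{lin} gives
\begin{equation}\label{quad}
\|F(x)-\delta\bar G\|\le C\|\delta\|^2.
\end{equation}
Let $h_i(k)=\exp(3d_i(k)/4)$. By Lemma~\ref{le:tail}, $\sum_kp_{i,k}h_i(k)\le C$.

Proposition~\ref{pr:conc} is proved in two steps. A network started near $\bar x$ stays there for a very long time, and it couples with the stationary network much sooner.

\subsection{Two drift estimates}

\begin{lemma}\label{le:drift}
There is $\varepsilon_0>0$ such that, in every state with $\|\delta\|\le\varepsilon_0$, the length $Y$ of any queue of cluster $i$ satisfies $\cL h_i(Y)\le C-ch_i(Y)$. Moreover $\bar Gh\le C-ch$, where $h(0)=1$ and $h(i,k)=h_i(k)$.
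\end{lemma}

\begin{proof}
Drop the index $i$. In both cases the downward rate at level $k$ is $\lambda$. The upward rate is $\lambda\varrho$, where $\varrho$ is within $C\varepsilon_0$ of the interval $[af'(u_{k+1}),af'(u_k)]$. Choose $D$ large and then $\varepsilon_0$ small.

If $k\le m-D$, then \eqref{flux} and Lemma~\ref{le:tail} give $a\ge1-\theta^{-D}$ and $w_{k+1}\le\theta^{-D}$. So $\varrho\ge\theta^{7/8}$, and
\[
\varrho(h(k+1)-h(k))+h(k-1)-h(k)=(\theta^{3/4}-1)(1-\varrho\theta^{-3/4})h(k)\le-ch(k).
\]
If $k\ge m+D$, then $u_k\le Cq^D$ and $1/a\ge1-Cq^D$. So $\varrho\le q^{7/8}$, and the same expression equals $(1-q^{3/4})(\varrho q^{-3/4}-1)h(k)\le-ch(k)$. At these levels, suppressing a jump out of $\{0,\dots,K\}$, or redirecting a jump to the site $0$, only lowers the drift. At levels with $|k-m|<D$, all terms are bounded. Finally, $\bar Gh(0)\le\sum_{i,k}\mu\gamma_ip_{i,k}h_i(k)/a_i\le C$.
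\end{proof}

\begin{lemma}\label{le:harris}
For every zero-sum vector $v$ on $\cS$, $\|ve^{t\bar G}\|\le Ce^{-ct}\sum_{\iota\in\cS}h(\iota)|v_\iota|$.
\end{lemma}

\begin{proof}
We use Harris' theorem in the following form \cite{HM}. Let $\Pi$ be a Markov kernel and $h\ge1$. Suppose that $\Pi h\le\gamma h+A$ with $\gamma<1$. Suppose also that the rows of $\Pi$ indexed by $\{h\le D\}$ dominate a common measure of mass $\varepsilon>0$, for some $D>2A/(1-\gamma)$. Then $\|v\Pi^n\|\le C'e^{-c'n}\sum h|v|$ for all zero-sum $v$, where $C',c'>0$ depend only on $\gamma,A,D,\varepsilon$.

Take $\Pi=e^{\bar G}$. The drift condition follows from Lemma~\ref{le:drift}. By \eqref{D}, there is a cluster $j$ such that $|a_i-1|\ge c$ for all $i\ne j$. For such an $i$, Lemma~\ref{le:off} shows that every site $(i,k)$ with $h\le D$ leads to $0$ in at most $C_D$ jumps. These jumps go down if $a_i<1$. They go up if $a_i>1$, and their rates are then at least $\lambda_ia_iu_{i,K_i}\ge\lambda_i(a_i-1)\ge c$.

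From $0$, the chain jumps to $(j,k)$ at rate $\mu\gamma_jp_{j,k}/a_j$. By \eqref{rec}, $u_{j,1}\ge a_j(1-u_{j,1})$, so the sum of these rates is at least $c$. Since $\sum_kp_{j,k}h_j(k)\le C$, half of this sum goes to the sites of cluster $j$ with $h\le D$, if $D$ is a large constant. These sites form an interval of length at most $C_D$, whose lowest site is reached by downward jumps. All rates are bounded. So from any site of $\{h\le D\}$, the chain is at this lowest site at time $1$ with probability at least $c_D$.
\end{proof}

\subsection{Staying near the equilibrium}

\begin{lemma}\label{le:stay}
For every $b\ge1$ there is $C_b$ with the following property. If $\eta$ is small enough, depending on $b$, there are an initial state and a number $\varepsilon\le C_b\eta\log(1/\eta)$ such that $\sigma=\inf\{t:\|\delta(t)\|>\varepsilon\}$ satisfies
\[
\Prob(\sigma\le T)\le(T+1)e^{-by}\qquad\text{for all }T\ge0.
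\]
\end{lemma}

\begin{proof}
Choose $r>0$ with $h_i(k)\ge e^{r|k-m_i|}$ for all $i,k$, and let $L=\lceil2r^{-1}\log(1/\eta)\rceil$. Call $(i,k)$ \emph{remote} if $|k-m_i|>L$, and let $v^{\rm rem}$ be the restriction of a vector $v$ to the remote sites. On the other sites $h\le e^{CL}$. Moving the entries of $v^{\rm rem}$ to the site $0$ and applying Lemma~\ref{le:harris}, we find an integer $\tau$ of order $L$ such that
\begin{equation}\label{half}
\|ve^{\tau\bar G}\|\le\tfrac12\|v\|+2\|v^{\rm rem}\|\qquad\text{for all zero-sum }v.
\end{equation}
We will take $\varepsilon=A\tau\eta$, with $A$ depending on $b$. For small $\eta$, we have $\varepsilon\le\varepsilon_0$ and $\varepsilon^2\le\eta$.

For the initial state, round $N_iu_{i,k}$ up when $k\le m_i$ and down when $k>m_i$. Put the remaining customers in queue $0$, which is possible since $\bar z\ge c$. Then $\|\delta(0)\|\le C\eta^2$. Let $Y_1,\dots,Y_N$ be the queue lengths, and write $h(Y_n)$ for $h_i(Y_n)$ when queue $n$ is in cluster $i$. By Lemma~\ref{le:tail}, $\sum_nh(Y_n(0))\le CN$.

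\emph{Remote sites.} Fix $t$. With the constants $c,C$ of Lemma~\ref{le:drift}, put
\[
h^{t'}=e^{-c(t-t')}h+(C/c)(1-e^{-c(t-t')}),\qquad 0\le t'\le t.
\]
Then $(\partial_{t'}+\cL)h^{t'}(Y_n)\le0$ before $\sigma$. Two queues never jump together, so the process
\[
\prod_{n=1}^N\big(1+e^{-r(L-1)}h^{t'}(Y_n(t'))\big),
\]
stopped at $\sigma$, is a supermartingale. Its initial value is at most $\exp(CNe^{-rL})\le e^{Cy}$. On $\{t<\sigma\}$, its value at time $t$ is at least $\exp(rN\Theta(X(t)))$, where
\[
\Theta(x)=\sum_i\alpha_i\Big(\sum_{k>m_i+L}U_{i,k}+\sum_{1\le k<m_i-L}(1-U_{i,k})\Big).
\]
Indeed, a queue of cluster $i$ with length $Y$ contributes at most $(|Y-m_i|-L+1)^+$ to $N\Theta$. Also $\Theta(\bar x)\le Ce^{-rL}\le\eta$, and $\|\delta^{\rm rem}\|\le\Theta(x)+\Theta(\bar x)$. Since $N\eta=y/\eta$, Markov's inequality gives, for small $\eta$,
\begin{equation}\label{remote}
\Prob(t<\sigma,\ \|\delta^{\rm rem}(t)\|>2\eta)\le e^{Cy-ry/\eta}\le\tfrac12e^{-by}.
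\end{equation}

\emph{Noise.} Let $\mathcal M$ be the martingale part of $X$, stopped at $\sigma$. Before $\sigma$, jumps have norm $2/N$ and total rate at most $CN$. So for each $\varsigma\in\{-1,1\}^{\cS}$, the process $\exp(N\eta\langle\mathcal M(t),\varsigma\rangle-Cyt)$ is a supermartingale. There are at most $e^{Cy}$ such vectors $\varsigma$. The maximal inequality gives a constant $A_b$, independent of $A$, such that for each integer $n$,
\begin{equation}\label{noise}
\Prob\Big(\sup_{n\le t\le n+1}\|\mathcal M(t)-\mathcal M(n)\|>A_b\eta\Big)\le\tfrac12e^{-by}.
\end{equation}

\emph{Induction.} Discard the events \eqref{remote} and \eqref{noise} at all integer times in $[0,T]$. Their total probability is at most $(T+1)e^{-by}$. Let $n\tau\le t\le\min((n+1)\tau,\sigma,T)$. We apply variation of constants with \eqref{quad}, and integrate the term in $d\mathcal M$ by parts on each unit interval. As $\bar G$ has bounded rates and $e^{t\bar G}$ does not increase norms,
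\[
\|\delta(t)-\delta(n\tau)e^{(t-n\tau)\bar G}\|\le C\tau(A_b\eta+\varepsilon^2)\le\varepsilon/8,
\]
provided that $A$ is large. We also take $A\ge32$. Suppose that $n\tau<\sigma$ and $\|\delta(n\tau)\|\le\varepsilon/2$. Then $\|\delta(t)\|\le5\varepsilon/8$ for all $t$ as above, so $\sigma>\min((n+1)\tau,T)$. If $(n+1)\tau\le T$, then \eqref{half} gives
\[
\|\delta((n+1)\tau)\|\le\varepsilon/4+4\eta+\varepsilon/8\le\varepsilon/2.
\]
By induction, $\sigma>T$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:conc}}
Here a configuration is described by the integer vector $Nx$, and it may contain fewer than $M$ customers. Rank the queues of each cluster by decreasing length. We drive all configurations by the same independent Poisson clocks.
\begin{itemize}
\item Clock $(i,n)$ has rate $\lambda_i$. It moves a customer from the queue of rank $n$ in cluster $i$ to queue $0$, if there is one.
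\item Clock $(l,i,n)$, for $1\le l\le M$, has rate $\mu\gamma_i(f_i(n/N_i)-f_i((n-1)/N_i))$. It moves a customer from queue $0$ to that queue, if queue $0$ holds at least $l$ customers and the target is not full.
\end{itemize}
The queues are ranked again after each move. This produces the rates \eqref{rates}.

Each clock conserves the number of customers and preserves the coordinatewise order. For the queue lengths and for services this is clear. For queue $0$ at an attempted return, it suffices to consider equal contents; then a return accepted in the larger configuration is also accepted in the smaller one. Comparing two configurations with their minimum shows, as in \cite{CT}, that their $\ell^1$ distance never increases.

Let $X$ start as in Lemma~\ref{le:stay}, with parameter $b'$, and let $X'$ be stationary. Suppose that $X\neq X'$ at some time before $\sigma$. Remove from $X$ one unit at a site where it exceeds $X'$, taking the highest such site in its cluster. This gives a configuration $W$. Add to $W$ one unit at a site where $X'$ exceeds it, taking the lowest such site in its cluster. This gives a configuration $X''$ with $\|X''-X'\|=\|X-X'\|-2$. (In either step the site may be $0$.) By monotonicity and conservation, at all later times
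\[
X=W+e_\iota,\qquad X''=W+e_{\iota'}
\]
for two moving marks $\iota,\iota'\in\cS$.

A mark at $(i,k)$ is moved only by the clocks of the unique rank at which its configuration differs from $W$. The service clock of this rank moves it one step down, at rate $\lambda_i$. If $\iota\ne\iota'$, this clock does not move the other mark, because the queue of $W$ with this rank has length $k-1$. Before $\sigma$, queue $0$ of $W$ holds at most $CN$ customers, so the return clocks move the mark at a total rate at most $C$. A mark at $0$ moves at rate at most $\mu$.

So while $\iota\ne\iota'$, with probability at least $c$, either $\sigma$ occurs or the next move of the marks is a downward step, within one time unit. After at most $2\Kx$ consecutive downward steps, the marks coincide. Thus, with conditional probability at least $c^{2\Kx}$, within time $2\Kx$ either $\sigma$ occurs or $\|X-X'\|$ drops by at least $2$.

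The distance is initially at most $2M$. If $\zeta$ is the minimum of $\sigma$ and the meeting time of $X$ and $X'$, it follows that
\[
\E\zeta\le2\Kx Mc^{-2\Kx}\le e^{C_0y},
\]
where $C_0$ does not depend on $b'$. Take $T=e^{(C_0+b+1)y}$ and $b'=C_0+2b+3$. Returning to the normalized state,
\[
\Prob(\|X'(T)-\bar x\|>\varepsilon)\le\Prob(\sigma\le T)+\Prob(\zeta>T)\le(T+1)e^{-b'y}+e^{-(b+1)y}\le e^{-by}.\qed
\]

\subsection{Proof of Theorem~\ref{th:finite}(ii)}
Consider a sequence with $N/\Kx\to\infty$. By part (i) and passage to subsequences, we may assume that $P_j\to0$. We drop the index $j$. Then $a\to1$, $\xi-m\to0$ and $\min(m,K-m)\to\infty$. If $\beta=1$, the restriction on $\xi$ lets us fix $q$ so small that $d(K)>2d(0)$ eventually. Put $\Delta=\min(d(0),d(K))$. By Theorem~\ref{th:main}, \eqref{Qsize} and Lemma~\ref{le:tail}, we have $p_0+p_K\asymp e^{-\Delta}$ and $a-1=O(e^{-\Delta})$.

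Let $\cG$ be the event $\|\delta\|\le C_b\eta\log(1/\eta)$ of Proposition~\ref{pr:conc}. All test functions below, and their images under $\cL$, are bounded by $e^{Cy}$. We fix $b$ so large that the complement of $\cG$ contributes $o(1)$ to their expectations.

\emph{Moments.} Let $Y_1,Y_2$ be the lengths of two queues of the cluster. They never jump together. Applying Lemma~\ref{le:drift} and $\E\cL(\cdot)=0$ to $h(Y_1)$, and then to $h(Y_1)h(Y_2)$, gives
\begin{equation}\label{mom}
\E h(Y_1)\le C,\qquad \E\,h(Y_1)h(Y_2)\le C.
\end{equation}
Let $k_1\in\{0,K\}$. We must show that $\Prob(Y_1=k_1)-p_{k_1}=o(e^{-\Delta})$. If $d(k_1)>2\Delta$, both terms are $O(e^{-3\Delta/2})$. So assume that $d(k_1)\le2\Delta$.

\emph{Reduction.} Put $\vartheta=1+\beta$ if $k_1=0$. Put $\vartheta=1-\beta$ if $k_1=K$, a case which occurs only for $\beta<1$. Fix a large integer $D$; below, $c$ and $C$ do not depend on $D$, but $o(1)$ may. Let $k_0$ be the integer at distance $D$ from $\lfloor m\rfloor$ on the side of $k_1$. Let $I$ be the integer interval with ends $k_0$ and $k_1$. For $k\in I$ we have $e^{d(k)}=\vartheta^{m-k}$. Define
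\[
g_k=e^{d(k)}\Prob(Y_1=k),\qquad \bar g_k=e^{d(k)}p_k\le C,\qquad g^*=\max_{k\in I}g_k.
\]
Since $|I|=O(\Delta)$, we have $a^{|I|}\to1$. So \eqref{ratio} and Lemma~\ref{le:tail} give $\bar g_{k_1}=\bar g_{k_0}+O(e^{-cD})+o(1)$. Proposition~\ref{pr:conc} gives $g_{k_0}=\bar g_{k_0}+o(1)$. It is therefore enough to prove that, uniformly in $k\in I$,
\begin{equation}\label{goal}
|g_k-g_{k_0}|\le(Ce^{-cD}+o(1))(1+g^*).
\end{equation}
Indeed, for large $D$ this implies $g^*\le C$, and then $g_{k_1}-\bar g_{k_1}=O(e^{-cD})+o(1)$ with $D$ arbitrary.

\emph{The test function.} Let $k\in I\setminus\{k_0\}$, and let $k'<k''$ be $k$ and $k_0$ in increasing order. Put $\psi(n)=\vartheta^{m-n}$ for $k'\le n\le k''$, and extend $\psi$ by constants on both sides. We use $\Omega\,\psi(Y_1)$, where
\[
\Omega=\exp\Big((\vartheta-1)\Big(\sum_{l=1}^KU_l-m\Big)\Big).
\]
The factor $\Omega$ cancels the fluctuations of the load $A=Rz$, which would otherwise add up over the levels of $I$. On $\cG$, the quantities $\Omega-1$, $A-1$ and $V=1-U_1+U_K$ are $o(1)$, and
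\[
\frac{\cL\Omega}{\lambda\Omega}=(\vartheta-1)\big(A(1-f(U_K))-U_1\big)+O(1/N)=(\vartheta-1)(A-1)+O(V+1/N).
\]
A jump of $Y_1$ multiplies $\Omega$ by $1+O(1/N)$. By \eqref{tagged}, on $\cG\cap\{Y_1=n\}$,
\begin{align*}
\frac{\cL(\Omega\psi(Y_1))}{\lambda\Omega}={}&\psi(n)\big[(\vartheta-1)(A-1)+O(V+1/N)\big]\\
&+AB_n(\psi(n+1)-\psi(n))+\psi(n-1)-\psi(n).
\end{align*}
This also holds for $n=0$ and $n=K$, since $\psi(-1)=\psi(0)$ and $\psi(K+1)=\psi(K)$.

For $n\in I$, let $V_n$ be the proportion of queues of the cluster whose length lies between $n$ and $k_1$ inclusive. Then $|B_n-\vartheta|\le2V_n$, and $V_n\le Ce^{-cD}+o(1)$ on $\cG$. For $k'<n<k''$, the second line above equals $\psi(n)(\vartheta-1)(1-AB_n/\vartheta)$. The main terms then add up to $\psi(n)(\vartheta-1)A(1-B_n/\vartheta)$. Altogether, on $\cG\cap\{Y_1=n\}$,
\[
\frac{\cL(\Omega\psi(Y_1))}{\lambda\psi(n)}=
\begin{cases}
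O(V_n+V+1/N)&\text{if }k'<n<k'',\\
1-\vartheta+O(e^{-cD})+o(1)&\text{if }n=k',\\
\vartheta-1+O(e^{-cD})+o(1)&\text{if }n=k'',\\
o(1)&\text{otherwise.}
\end{cases}
\]
Since $d$ increases linearly along $I$, we have $\E(\psi(Y_1);Y_1\notin[k',k''])\le e^{d(k_0)}+Cg^*$. Using $\E\cL(\Omega\psi(Y_1))=0$ and $\vartheta\ne1$, we obtain
\begin{equation}\label{almost}
|g_k-g_{k_0}|\le(Ce^{-cD}+o(1))(1+g^*)+C\,\E\big(e^{d(Y_1)}(V_{Y_1}+V+1/N);\,Y_1\in I\big).
\end{equation}

\emph{The last term.} By exchangeability, the last expectation is at most
\[
\frac{C|I|g^*}{N}+\E\big(e^{d(Y_1)};\,Y_1\in I,\ d(Y_2)\ge d(Y_1)\big)+\E\big(e^{d(Y_1)};\,Y_1\in I,\ Y_2\in\{0,K\}\big).
\]
The first term is $o(1)g^*$, because $K/N\to0$. On the event in the second term, $e^{d(Y_1)}\le e^{-d(k_0)/2}h(Y_1)h(Y_2)$. On the event in the third term, $d(Y_1)\le2\Delta$ and $d(Y_2)\ge\Delta$, so $e^{d(Y_1)}\le e^{-\Delta/4}h(Y_1)h(Y_2)$. By \eqref{mom}, these two terms are $O(e^{-cD})$ and $o(1)$. So \eqref{almost} gives \eqref{goal}, and the proof is complete.\qed

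\end{document}
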